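# The Budget Overrun Needed for a (1 − 1/e)-Approximation in Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive budget allocation, an advertiser buys advertisements sequentially and observes their effects. The known greedy policies with approximation ratio $1-1/e$ respect the budget in expectation, but a single run may spend almost twice the budget. We determine how far this factor of two can be reduced for adaptive monotone submodular set functions, where the prior may be correlated and each item is affordable on its own. The threshold is the number $\beta^*\approx1.787$ defined by

$$\int_{2-\beta^*}^{1}\frac{du}{e^u-u}=1-\frac1e .$$

For every $\beta>\beta^*$, we give a polynomial-time $(1-1/e)$-approximation policy that respects the budget in expectation for every realization and never spends more than $\beta$ times the budget. For every $\beta<\beta^*$, no such policy exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same threshold holds over an integer lattice when the competing policies raise each coordinate at most once.

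## 1 Introduction

Consider an advertiser who must keep to a budget $k$ on average, and who has a credit line that allows one campaign to cost up to $\beta k$. The advertiser chooses media one at a time, using the response to the earlier choices. How large must the credit line be for the best approximation guarantee to be attainable?

Without adaptivity, no credit is needed. Sviridenko [2004] obtained the ratio $1-1/e$ for monotone submodular maximization under a knapsack constraint, and Feige [1998] showed that any better constant is NP-hard to achieve. Alon, Gamzu, and Tennenholtz [2012] obtained the same ratio for the budget allocation problem, and Soma et al. [2014] extended it to submodular functions over an integer lattice. These algorithms enumerate partial solutions, which an adaptive policy cannot do because its purchases are irrevocable.

Golovin and Krause [2011] introduced adaptive submodularity and analyzed a greedy policy whose last purchase is randomized. Hatano, Fukunaga, and Kawarabayashi [2016] brought this approach to budget allocation and stated two guarantees. Their first policy has ratio $1-1/e$, expected cost at most $k$ for every realization, and worst-case cost at most $2k$. Their second policy never exceeds $k$, but its stated ratio is $(e-1)/(2e)$.

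Later studies also take one of these two routes. The randomized last purchase is used, for example, by Guo and Wu [2020]. Policies that never exceed the budget, with smaller ratios, have been extended to non-monotone objectives [Amanatidis *et al.*, 2020; Tang, 2021]. To our knowledge, no published result keeps the ratio $1-1/e$ for general adaptive submodular functions with a factor smaller than two, or gives a lower bound on this factor.

### 1.1 Contributions

Following Hatano et al., we call a policy *feasible* if its expected cost is at most $k$ for every realization. We say that it has *overrun* $\beta$ if it never spends more than $\beta k$. We assume that each medium can be bought in full within the budget, and we prove two results.

- For every $\beta>\beta^*$, a polynomial-time feasible policy with overrun $\beta$ achieves the ratio $1-1/e$. For set functions, the comparison is with all feasible policies. Over an integer lattice, it is with the feasible policies that raise each coordinate at most once (see Theorem 1 and Remark 1).
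- For every $\beta<\beta^*$, there is a constant $\rho<1-1/e$ that no polynomial-time feasible policy with overrun $\beta$ achieves, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for set functions, even in comparison with policies that never exceed $k$ (see Theorem 2).

The lower bound uses a correlated prior. We do not claim it for the bipartite influence model, in which the trials are independent.

Our policy differs from the usual greedy policy in two ways. It divides the gain by a concave function of the cost, which favors expensive purchases while the credit line still allows them. It may also attempt an expensive purchase with a small probability, and continue with a slightly smaller budget if the purchase is not made.

The lower bound hides useful media among decoys and protects their identity by secret sharing. Golovin and Krause [2011, Section 12] used secret-shared information to prove hardness for objectives that are not adaptive submodular. Our main task is to preserve adaptive submodularity, under which no observation may increase any expected gain. The value that a policy must be conceded for this reason is given by the same integral that appears in the analysis of our policy.

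### 1.2 Organization

Section 2 defines the problem. Section 3 presents the policy and its guarantee. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Adaptive submodularity and budget overrun

We write $\alpha:=1-1/e$ and $t^+:=\max\{t,0\}$. For $0<u\le1$ we have $e^{-u}<1/(e^u-u)\le1$. Hence $\beta^*$ is well defined, and

$$1+\alpha\le\beta^*<2. \tag{1}$$

### 2.1 Adaptive setting

We use the framework of Hatano et al. [2016], with an arbitrary prior. There is a finite set $V$ of media, and medium $v$ has $b(v)$ slots with positive costs. An allocation is a vector $x\in\mathbb Z_+^V$ with $x\le b$. Its cost $c(x)$ is the total cost of the first $x(v)$ slots of each $v$. Let $\chi_v$ be the unit vector of $v$, and let $\vee$ denote the coordinatewise maximum. As in their paper, we assume $c(b(v)\chi_v)\le k$ for all $v$.

A *realization* $\phi$ assigns states to finitely many random variables and is drawn from a known prior with finite support. At allocation $x$, the objective value is $f_\phi(x)\ge0$, and the policy observes the states of a set of variables that grows with $x$. We write $\phi\sim\psi$ if $\phi$ agrees with an observation $\psi$. If $\psi$ is observed at $x$, then every $\phi\sim\psi$ produces the same observation at $x$. Define

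$$\Delta(v,i\mid x,\psi):=E[f_\phi(x\vee i\chi_v)-f_\phi(x)\mid\phi\sim\psi].$$

The function $f$ is *adaptive monotone* if these gains are nonnegative. It is *adaptive submodular* if $\Delta(v,i\mid x',\psi')\le\Delta(v,i\mid x,\psi)$ whenever $x'\ge x$ and $\psi'$ extends $\psi$. Only observations of positive probability are considered. The set functions of Golovin and Krause are the case where $b\equiv1$ and each medium reveals its own state.

A policy starts at $x=0$ and repeatedly makes a *purchase* $(v,i)$, which replaces $x$ by $x\vee i\chi_v$. It has an oracle for $\Delta$ and may use a random seed. The expected objective value of a policy $\pi$ is denoted by $f_{\rm avg}(\pi)$. In the definition of feasibility, the expectation is over the seed only.

### 2.2 Committed policies

We call a policy *committed* if it makes at most one purchase from each medium. When $b\equiv1$, every policy can be regarded as committed. The next lemma is the concatenation argument of Golovin and Krause [2011].

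**Lemma 1.** *Let $f$ be adaptive monotone submodular. Run a policy $\pi$ and a committed policy $\pi^\star$ on the same realization with independent seeds. Let $x$ and $x^\star$ be their outputs, and let $\psi$ be the observation at $x$. Then*

$$f_{\rm avg}(\pi^\star)\le f_{\rm avg}(\pi)+E\Big[\sum_{v\in V}\Delta(v,x^\star(v)\mid x,\psi)\Big].$$

*Proof.* Fix the seed of any policy. Whether it reaches an allocation $x'$, and which purchase it makes there, are determined by the observation at $x'$. Hence the expected increase of the objective over a run equals the expected sum of the values of $\Delta$ at its purchases.

Run $\pi^\star$ and then make the purchases of $\pi$. Adaptive monotonicity gives $f_{\rm avg}(\pi^\star)\le E[f_\phi(x\vee x^\star)]$. Now use the opposite order. The purchases of $\pi^\star$ are the pairs $(v,x^\star(v))$ with $x^\star(v)>0$. By adaptive submodularity, each has gain at most $\Delta(v,x^\star(v)\mid x,\psi)$ when it is made. □

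**Remark 1.** Hatano et al. state their guarantee against all feasible policies, but their Lemma 2 can fail for policies that are not committed. That lemma bounds the gain of a policy by its expected cost times the best gain per unit cost. Take one customer and one medium with two unit-cost slots, which succeed with probabilities $1/2$ and $1$. The best gain per unit cost is $1/2$. Buying the second slot only after a failure gives gain $1$ at expected cost $3/2$. For this reason we compare with committed policies over a lattice, and we do not use their lemma.

## 3 A greedy policy with a smaller overrun

Fix $\beta\in(\beta^*,2]$, and scale the costs so that $k=1$. The *price* of a pair $(v,i)$ is $c(i\chi_v)\le 1$, which is an upper bound on the cost of purchasing it at any time. Define

$$r(B):=1-e^{-B},\qquad H_B(s):=\int_0^s e^{-\min\{u,B\}}\,du .$$

The function $H_B(s)$ is nonincreasing in $B$, nondecreasing in $s$, and at most $s$. For $u\in[0,1]$ we have $H_u(1)=1-ue^{-u}$, so $e^{-u}/H_u(1)=1/(e^u-u)$. Since $\beta>\beta^*$, continuity gives a constant $\varepsilon>0$ such that

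$$\int_{2-\beta}^1\frac{e^{-u}}{H_{(u-\varepsilon)^+}(1)}\,du\ge\alpha. \tag{2}$$

The policy maintains an allowance $B$, initially $1$. A pair $(v,i)$ with price $s$ is *available* if $x(v)<i\le b(v)$ and $s\le\beta-1+B$. An available pair with current gain $\Delta$ defines a move and a score as follows.

- If $s\le B$, the move is *sure*. It purchases the pair and sets the allowance to $B-s$. Its score is $\Delta/(1-e^{-s})$.
- If $s>B$, the move is *random*. Let $B':=(B-\varepsilon)^+$ and $p:=(B-B')/(s-B')$. With probability $p$, the move purchases the pair and terminates the policy. Otherwise it purchases nothing and sets the allowance to $B'$. Its score is
$$\frac{p\,\Delta}{r(B)-(1-p)\,r(B')}.$$

**Policy 1** $(1-1/e)$-Approximation Policy with Overrun $\beta$

```
x ← 0,  B ← 1
while B > 0 and some pair is available do
    choose an available pair of maximum score
    execute its move (which may terminate the policy)
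    update the observation
end while
output x
```

The denominator in the score of a random move satisfies

$$p\,r(B')+r(B)-r(B')\le p\,r(B')+(B-B')e^{-B'}=p\,H_{B'}(s).$$

For a sure move, $1-e^{-s}=H_B(s)$. Therefore every available pair satisfies

$$\text{score}\ \ge\ \Delta/H_{(B-\varepsilon)^+}(s). \tag{3}$$

For a realization $\phi$, the *main run* is the run in which no random move makes its purchase. If it ends with $B>0$, we append an idle step that has score and gain zero and sets $B$ to zero. Number the steps $1,\dots,T$, and use the following notation.

- $1=B_0>B_1>\dots>B_T=0$ are the allowances.
- $x_j$ and $\psi_j$ are the allocation and the observation after step $j$.
- $\sigma_j$, $\Delta_j$, and $p_j$ are the score, gain, and purchase probability of step $j$. We set $p_j=1$ for a sure move and $p_j=0$ for the idle step.
- $\mu_j$ is the product of $1-p_{j'}$ over the random moves $j'\le j$.

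Define $W_j:=\mu_j\,r(B_j)$ and $w_j:=W_{j-1}-W_j$. The weights $w_j$ are positive and sum to $\alpha$.

An expensive pair may become unavailable while its gain is still large. The next lemma shows that the earlier scores compensate for this.

**Lemma 2.** *For every realization and every pair $(v,i)$ with price $s>0$,*

$$\sum_{j=1}^T w_j\,\Delta(v,i\mid x_{j-1},\psi_{j-1})\le s\sum_{j=1}^T w_j\sigma_j .$$

*Proof.* Let $q_j:=\Delta(v,i\mid x_{j-1},\psi_{j-1})/s$. This sequence is nonnegative and nonincreasing. Put $z:=s+1-\beta\le 2-\beta$, and for $u\in[0,1]$ define

$$\Gamma(u):=\begin{cases}s/H_{(u-\varepsilon)^+}(s)&\text{if }u\ge z,\\ 0&\text{if }u<z.\end{cases}$$

This function is nondecreasing, and it is at least $1$ for $u\ge z$. Let $\gamma_j:=\Gamma(B_{j-1})$. If $B_{j-1}\ge z$, then either the pair is available at step $j$ or $q_j=0$. Thus (3) and $\sigma_j\ge0$ give $\sigma_j\ge q_j\gamma_j$ for all $j$.

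Let $j^*$ be the last step with $B_{j^*-1}\ge z$. For $j\le j^*$ we have $\gamma_j\ge1$ and $q_j\ge q_{j^*}$. For $j>j^*$ we have $\gamma_j=0$ and $q_j\le q_{j^*}$. Hence

$$\sum_jw_j(\sigma_j-q_j)\ge\sum_jw_jq_j(\gamma_j-1)\ge q_{j^*}\Big(\sum_jw_j\gamma_j-\alpha\Big).$$

It remains to prove $\sum_jw_j\gamma_j\ge\alpha$. The sequence $\gamma_j$ is nonincreasing, and $W_j\le r(B_j)$, with equality for $j=0$ and $j=T$. Summation by parts gives

$$\sum_jw_j\gamma_j\ge\sum_j\big(r(B_{j-1})-r(B_j)\big)\gamma_j\ge\int_0^1e^{-u}\Gamma(u)\,du .$$

If $z\le0$, the integral is at least $\alpha$ because $\Gamma\ge1$. Suppose that $z>0$. The interval $[z,2-\beta]$ has length $1-s$. On this interval, the integrand is at least $e^{-(2-\beta)}\ge\beta-1\ge\alpha$ by (1). The interval $[2-\beta,1]$ contributes at least $s\alpha$, by $H_B(s)\le H_B(1)$ and (2). The total is at least $\alpha$. □

**Theorem 1.** *Let $\beta\in(\beta^*,2]$, let $f$ be adaptive monotone submodular, and let $\pi$ be Policy 1. Then $\pi$ is feasible and has overrun $\beta$. Moreover, $f_{\rm avg}(\pi)\ge(1-1/e)f_{\rm avg}(\pi^\star)$ for every feasible committed policy $\pi^\star$. In particular, this holds for every feasible $\pi^\star$ when $b\equiv1$.*

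*Proof.* While the policy is running, it has spent at most $1-B$. An available pair costs at most $\beta-1+B$, so the total never exceeds $\beta$.

Fix a realization. By backward induction along the main run, the expected future cost at allowance $B$ is at most $B$. Indeed, a sure move gives $s+(B-s)=B$, and a random move gives $ps+(1-p)B'=B$. Hence $\pi$ is feasible.

Let $f_0:=E[f_\phi(0)]$, and let $F_j$ be the sum of $\Delta_{j'}$ over the sure moves $j'\le j$. A sure move satisfies

$$W_j\Delta_j+w_j\sigma_j=\mu_{j-1}\Delta_j\big(r(B_j)+e^{-B_j}\big)=\mu_{j-1}\Delta_j,$$

and a random move satisfies $w_j\sigma_j=\mu_{j-1}p_j\Delta_j$. Also, $\sum_jw_jF_{j-1}$ equals the sum of $W_j\Delta_j$ over the sure moves. Given $\phi$, the policy makes the purchase of step $j$ with probability $\mu_{j-1}p_j$. Therefore

$$f_{\rm avg}(\pi)-f_0=E\Big[\sum_j\mu_{j-1}p_j\Delta_j\Big]=E\Big[\sum_jw_j(F_{j-1}+\sigma_j)\Big]. \tag{4}$$

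Consider an auxiliary policy that follows the main run and, on reaching step $j$, stops before that step with probability $w_j/W_{j-1}$. This probability is determined by the observations already made. Given $\phi$, the auxiliary policy outputs $x_{j-1}$ at step $j$ with probability $w_j/\alpha$. Applying Lemma 1 to it, and then Lemma 2, we obtain

$$
\begin{aligned}
\alpha\big(f_{\rm avg}(\pi^\star)-f_0\big)
&\le E\Big[\sum_jw_jF_{j-1}+\sum_v\sum_jw_j\Delta(v,x^\star(v)\mid x_{j-1},\psi_{j-1})\Big]\\
&\le E\Big[\sum_jw_jF_{j-1}+c(x^\star)\sum_jw_j\sigma_j\Big].
\end{aligned}
$$

The main run depends only on $\phi$, and $E[c(x^\star)\mid\phi]\le1$. Hence the last expression is at most (4). The theorem follows because $f_0\ge0$. □

Policy 1 makes at most $\sum_vb(v)+\lceil1/\varepsilon\rceil$ moves. Each move takes $O(\sum_vb(v))$ oracle calls, arithmetic operations, and evaluations of the exponential function.

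## 4 Lower bound on the overrun

In this section $b\equiv1$, and we identify allocations with subsets of $V$. Fix $\beta\in[1,\beta^*)$. We use two known results.

- *Set cover* [Bellare *et al.*, 1993]. For every constant $M$, given a set system and an integer $\kappa$, it is NP-hard to distinguish whether $\kappa$ sets cover the universe or every cover has more than $M\kappa$ sets.
- *Secret sharing* [Shamir, 1979]. For $t\le N$, a secret can be efficiently split into $N$ random shares so that any $t$ shares efficiently determine it, while any fewer than $t$ shares have a distribution independent of it. We call this a $t$-out-of-$N$ sharing.

The idea of the construction is as follows. A policy that finds a small set cover learns which media are good. By buying a few of them, it learns whether a rare scenario has occurred, in which almost all the value lies in one large medium. A policy that finds no cover buys decoys. It discovers the rare scenario only when the large medium no longer fits under $\beta k$.

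### 4.1 Parameters

We choose constants $d$, $\eta$, $\delta$, and $K$ in this order. Fix $d$ with $\beta-1<d<\beta^*-1$. For small $\eta>0$, put $a:=\alpha-\eta$, and define on $[0,d]$

$$Q(t):=\frac{1-t}{e}+\eta e^{-2t},\qquad P(t):=\frac{a}{1-e^tQ(t)},\qquad A(t):=\frac{e^{-t}}{P(t)}=\frac{e^{-t}-Q(t)}{a}.$$

Let $I:=\int_0^de^{t-1}P(t)\,dt$. The substitution $u=1-t$ shows that

$$\lim_{\eta\to0}I=\alpha\int_{1-d}^1\frac{du}{e^u-u}<\alpha^2,$$

where the inequality follows from $d<\beta^*-1$. We can therefore fix $\eta$ so that $a$ is rational and

$$I+2\eta<\alpha a,\qquad \frac1e+2\eta<e^{-d},\qquad \eta<\frac{1-d}{6},\qquad \beta<1+d-2\eta^2. \tag{5}$$

The function $e^tQ(t)$ has a negative derivative and equals $1-a$ at $t=0$. Together with (5), this gives $P(0)=1$ and the following strict inequalities on $[0,d]$:

$$
\begin{gathered}
P,A,Q>0,\qquad P',A',Q'<0,\qquad Q''>0,\\
-P'<P,\qquad A+A'>0,\qquad Q<-Q'<e^{-d}.
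\end{gathered}\tag{6}
$$

Here $-P'<P$ is equivalent to $A'<0$, and $A+A'>0$ is equivalent to $P'<0$.

We now discretize. Let $\delta>0$ be a small rational number and $K$ a large integer. Put

$$\theta:=1-1/K,\qquad D:=\lfloor dK\rfloor,\qquad m:=\lceil\eta^2K\rceil.$$

We take $K$ large enough that $m/K\le2\eta^2\le\eta$. For a sequence $(u_n)$, write $\partial u_n:=K(u_n-u_{n+1})$. For $0\le i\le K$, let

$$z_i:=1-\frac iK,\qquad \lambda_i:=\Big(1-\frac im\Big)^+,\qquad \Lambda_i:=\frac1{mK}\sum_{h=1}^m(h-i)^+ .$$

Then $\partial\Lambda_i=\lambda_i$, $\Lambda_i\le z_i$, and $\Lambda_0\le m/K$.

For $0\le n\le D$, choose a rational $P_n$ within $K^{-3}$ of $P(n/K)$, with $P_0=1$. Define $R_0:=1$ and

$$\partial R_n=R_n+\delta(P_n-\Lambda_0\,\partial P_n)\quad(n<D),\qquad R_{n+1}=\theta R_n\quad(n\ge D). \tag{7}$$

For $n\le D$, let $A_n:=R_n/P_n$ and $Q_n:=R_n-aA_n$. Finally, for $n<D$ and $0\le i\le K$, let

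$$C_{n,i}:=\frac{z_i\,\partial R_n+\delta\Lambda_i\,\partial P_n}{A_n+\delta\lambda_i}.$$

**Lemma 3.** *The following hold whenever $\delta$ and $1/K$ are sufficiently small.*

1. *$P_n$, $A_n$, and $Q_n$ are positive and strictly decreasing for $0\le n\le D$, and $\partial P_n\le P_n\le1$ for $n<D$.*
2. *$Q_n+\delta\le R_D$ and $\partial Q_n+\delta\le R_D$ for $n<D$.*
3. *$\partial^2Q_n\ge\delta|\partial^2P_n|$ for $n\le D-2$, and $\partial Q_{D-1}\ge Q_D$.*
4. *$C_{n,i}$ is nonincreasing in $n$ and in $i$. Moreover, $C_{n,i}\ge z_iP_n$, with equality for $i=0$.*

*Proof.* Write $u_n\approx u(t)$ if

$$\partial^ju_n=(-1)^ju^{(j)}(n/K)+O(\delta+1/K)\qquad(j=0,1,2,\quad 0\le n\le D-j),$$

where the implied constants depend only on $d$ and $\eta$. By the rule $\partial(uv)_n=u_n\partial v_n+v_{n+1}\partial u_n$, this relation is preserved by sums, products, and quotients whose denominators are bounded away from zero.

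Taylor's theorem gives $P_n\approx P(t)$. Recursion (7) gives $R_n=\theta^n+O(\delta)$, $\partial R_n=R_n+O(\delta)$, and $\partial^2R_n=\partial R_n+O(\delta)$. Thus $R_n\approx e^{-t}$, and consequently $A_n\approx A(t)$ and $Q_n\approx Q(t)$. Claims 1–3 now follow from the strict inequalities (6) on the compact interval $[0,d]$.

For claim 4, let $Y$ and $Z$ be the numerator and denominator of $C_{n,i}$. The ratio is nonincreasing in an index if $Z\,\partial Y-Y\,\partial Z\ge0$, with differences taken in that index. For the index $n$, the bound $\Lambda_i\le z_i$ gives

$$Z\,\partial Y-Y\,\partial Z=z_i\Big(e^{-t}\big(A(t)+A'(t)\big)+O(\delta+1/K)\Big)\ge0,\qquad t=n/K.$$

For the index $i$, we have $Z\,\partial Y\ge A_nR_n$, which is bounded away from zero. On the other hand, $Y=O(1)$ and $0\le\partial Z\le\delta/\eta^2$. Hence the inequality holds for small $\delta$.

Finally, (7) gives

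$$Y-z_iP_nZ=\delta\big(z_i(1-\lambda_i)P_n-(z_i\Lambda_0-\Lambda_i)\,\partial P_n\big).$$

This is zero for $i=0$. It is nonnegative for all $i$, because $0\le\partial P_n\le P_n$ and

$$z_i\Lambda_0-\Lambda_i\le z_i(\Lambda_0-\Lambda_i)\le z_i\min\{i,m\}/K\le z_i(1-\lambda_i).\qquad\square$$

Note that $P_D=a+Q_D/A_D>a$.

### 4.2 The instance

The budget is $k:=K+1$. Take a set cover instance with universe $U$, target $\kappa$, and gap $M:=2k$. There are three kinds of media:

- one *key* of cost $1/\kappa$ for each set in the set system;
- $N:=K^3$ *ordinary* media of cost $1$;
- one *large* medium $\ell$ of cost $K-m$.

By (5), for large $K$ we have

$$K-m+D>\beta k. \tag{8}$$

A uniformly random set $G$ of $K$ ordinary media is *good*, and the other ordinary media are *decoys*. Independently of $G$, a *scenario* $\omega$ is drawn with probability $\nu_\omega/(1+\delta)$. The table below lists the scenarios and their weights $\nu_\omega$, which sum to $1+\delta$.

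For a set $X$ of media, let $n$ be the number of decoys in $X$ and $i$ the number of good media in $X$. Let $y=0$ if $\ell\in X$, and $y=1$ otherwise. Put $\bar n:=\min\{n,D\}$. Each scenario has a *remaining value* $g_\omega(X)$.

| Scenario $\omega$ | Weight $\nu_\omega$ | Remaining value $g_\omega(X)$ |
|---|---|---|
| $j\in\{1,\dots,D\}$ | $A_{j-1}-A_j$ | $y\,a\,z_i\,\mathbf 1[n<j]$ |
| $\infty$ | $A_D$ | $\theta^{\,n-\bar n}\Big(y\,a\,z_i+\dfrac{z_iQ_{\bar n}+\delta\Lambda_i(P_{\bar n}-P_D)}{A_D}\Big)$ |
| $\bot_h$, $h\in\{1,\dots,m\}$ | $\delta/m$ | $y\,a\,z_{\min\{i,h\}}+(P_D-a)\dfrac{(h-i)^+}{K}$ |

We call the scenarios $\bot_h$ *rare*. The objective value is $g_\omega(\emptyset)-g_\omega(X)$. It is nonnegative because $g_\omega$ is nonincreasing in $X$.

The states of the media are as follows. All sharings use independent randomness, and all secrets are padded to a fixed length.

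- Each ordinary medium shows its type, good or decoy.
- For each $j\le D$, a decoy shows its share in a $j$-out-of-$N$ sharing of the bit $\mathbf 1[\omega=j]$. It also shows its share in a $D$-out-of-$N$ sharing of one more secret. This secret is $(\omega,G)$ if $\omega$ is rare, and is $\omega$ otherwise.
- A good medium shows $G$. For each $h\le m$, it also shows its share in an $h$-out-of-$N$ sharing of $\mathbf 1[\omega=\bot_h]$.
- The large medium shows $(\omega,G)$.
- Each element of $U$ receives a share in a $|U|$-out-of-$|U|$ sharing of $G$. A key shows the shares of the elements in its set.

The *view* of $X$ consists of the types of its ordinary media and all secrets that are shown or can be recovered. Given $(\omega,G)$, the distribution of the states of $X$ depends only on the view. This has two consequences.

First, the posterior distribution of $(\omega,G)$ is the prior conditioned on the view. Second, a policy that receives only the views can sample each new state from its correct conditional distribution by itself. When bounding the value of a policy, we may therefore assume that it receives only the views.

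**Remark 2.** Hatano et al. require the objective value to depend only on observed states. To meet this requirement, replace it by its conditional expectation given the view. This changes neither $\Delta$ nor the expected value of any policy.

### 4.3 Adaptive submodularity of the instance

**Lemma 4.** *The objective is adaptive monotone submodular.*

*Proof.* Keys and media already bought have gain zero. Call a view *open* if $y=1$, $n<D$, and all recovered bits are zero. Every other view determines $\omega$.

For each view, we compute the expected gain of a decoy, of a good medium, and of $\ell$. We show that these gains are nonnegative and cannot increase when one medium is added. Adding a key does not change them. At the end, we account for the fact that the type of a medium may be unknown.

*Open views.* The possible scenarios are $j>n$, $\infty$, and $\bot_h$ with $h>i$. Their total weight is $A_n+\delta\lambda_i$. When $y=1$, we have $g_{\bot_h}=az_h+P_D(h-i)^+/K$. Hence, for $(n',i')\in\{(n,i),(n+1,i),(n,i+1)\}$, the weighted sum of the remaining values of these scenarios at $(n',i')$ is

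$$z_{i'}R_{n'}+\delta\Lambda_{i'}P_{n'}+(\text{a term independent of }n'\text{ and }i').$$

Taking differences and using $R_n=A_nP_n$, we obtain the first two of the gains

$$\text{decoy: }\ C_{n,i}/K,\qquad \text{good: }\ P_n/K,\qquad \ell:\ az_i. \tag{9}$$

The gain of $\ell$ is $az_i$ in each possible scenario. By Lemma 3, all three gains are nonnegative and nonincreasing in $n$ and $i$.

*Views that determine $\omega=j$.* Here $n\ge j$ or $y=0$. All gains are zero and remain zero.

*Views that determine $\omega=\bot_h$.* The three gains are

$$0,\qquad (P_D-a+ya)\,\mathbf 1[i<h]/K,\qquad y\,a\,z_{\min\{i,h\}}.$$

They are nonnegative and nonincreasing as $X$ grows. When such a view is reached from an open view, the open view had fewer than $h$ good media. The new gains are therefore at most those in (9).

*Views that determine $\omega=\infty$.* Here $n\ge D$ or $y=0$. If $n\ge D$, the three gains are

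$$\frac{z_i\theta^{n-D}}{K}\Big(ya+\frac{Q_D}{A_D}\Big),\qquad \frac{\theta^{n-D}}{K}\Big(ya+\frac{Q_D}{A_D}\Big),\qquad y\,a\,z_i\theta^{n-D}. \tag{10}$$

If $n<D$ and $y=0$, they are

$$\frac{z_i\,\partial Q_n+\delta\Lambda_i\,\partial P_n}{KA_D},\qquad \frac{Q_n+\delta\lambda_i(P_n-P_D)}{KA_D},\qquad 0. \tag{11}$$

All these gains are nonnegative. Those in (10) are nonincreasing as $X$ grows. The same holds for (11), and for the passage from (11) to (10), by claims 1 and 3 of Lemma 3 and $\Lambda_i\le z_i$.

Such a view is reached from an open view by buying either the $D$-th decoy or $\ell$. In the first case, (10) gives the gains $z_iP_D/K$, $P_D/K$, and $az_i$. In the second case, these numbers are upper bounds on (11), by claims 1 and 2 of Lemma 3. By claims 1 and 4, they are at most the gains (9) of the preceding open view.

*Unknown types.* Suppose that the view does not contain $G$. Then $i=0$ and $y=1$, and the view is open, determines $\omega=j$, or determines $\omega=\infty$ with $n\ge D$. In each case a decoy and a good medium have the same gain. For open views this is the equality $C_{n,0}=P_n$. Moreover, $\omega$ and $G$ are conditionally independent given such a view.

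Thus, for every realization and every $X$, the value of $\Delta$ for an ordinary medium outside $X$ equals the gain computed above for its true type. Adding media one at a time proves the lemma. □

### 4.4 Values of policies

**Lemma 5.** *If $\kappa$ sets cover $U$, then some policy $\pi^\star$ never exceeds $k$ and satisfies $(1+\delta)f_{\rm avg}(\pi^\star)\ge1+\delta a$.*

*Proof.* The policy buys the keys of the cover, at cost at most $1$, and learns $G$. It then buys good media one at a time. If it learns that $\omega=\bot_h$, which happens after $h\le m$ good media, it buys $\ell$ and stops. Otherwise it buys all $K$ good media.

The cost is at most $K+1$, and the final remaining value is zero in every scenario. The initial remaining values have weighted sum at least $aA_0+Q_0=1$ over the scenarios that are not rare, and at least $\delta a$ over the rare ones. □

**Lemma 6.** *Fix a sufficiently small $\delta$. If every cover has more than $2k\kappa$ sets, then every feasible policy $\pi$ with overrun $\beta$ satisfies*

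$$(1+\delta)f_{\rm avg}(\pi)\le\alpha+\delta(I+2\eta)+o(1)$$

*as $K\to\infty$. The error term does not depend on $\pi$ or on the set system.*

*Proof.* We assume that $\pi$ receives only views. Its expected cost given $(\omega,G)$ is still at most $k$. It never buys a set of keys that covers $U$, since this costs more than $2k$.

Fix the seed and $G$. Let $X_\omega$ be the output in scenario $\omega$, and let $X:=X_\infty$, with parameters $n,i,y$. Call the seed and $G$ *lucky* if, in scenario $\infty$, the policy buys a good medium at a time when it has not bought $\ell$.

In scenario $\infty$, the views do not depend on $G$ until a good medium or $\ell$ is bought. Up to that time, the policy follows a sequence that is determined by its seed and contains at most $2k$ ordinary media. The probability of being lucky is therefore at most $2kK/N=O(1/K)$.

Suppose that the seed and $G$ are not lucky. We compare the other runs with the run in scenario $\infty$.

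- In scenario $j$, the two runs agree until the $j$-th decoy or $\ell$ is bought. After that, $g_j$ is zero. Hence $g_j(X_j)=g_j(X)$.
- In a rare scenario, the two runs agree until the $D$-th decoy or $\ell$ is bought. By (8), $\ell$ cannot be bought after the $D$-th decoy. Hence $\ell$ is bought only if $\ell\in X$, and the objective value is at most $(1-y)+m/K\le(1-y)+\eta$.

Let $\bar g:=\sum_\omega\nu_\omega g_\omega$, where the sum is over the scenarios that are not rare. Since $\bar g(\emptyset)\le1+\delta\Lambda_0\le1+\delta\eta$, the weighted value over all scenarios satisfies

$$\sum_\omega\nu_\omega\big(g_\omega(\emptyset)-g_\omega(X_\omega)\big)\le1+2\delta\eta-\big(\bar g(X)-\delta(1-y)\big). \tag{12}$$

We claim that

$$\bar g(X)-\delta(1-y)\ge R_K\big(2-c(X)/K\big). \tag{13}$$

By (7) and Lemma 3, $R_{j+1}\le\theta R_j$ for all $j$, with equality for $j\ge D$. Since $K\ge D$, it follows that $R_j\ge\theta^{j-K}R_K$ for all $j\ge0$, and that $0<R_K\le1/e$.

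Suppose first that $y=1$. Then $i=0$, because the seed and $G$ are not lucky. Bernoulli's inequality and $c(X)\ge n$ give

$$\bar g(X)\ge R_n\ge\theta^{n-K}R_K\ge R_K(2-n/K)\ge R_K(2-c(X)/K).$$

Suppose next that $y=0$. Then $n+i<D$ by (8). Put $\tau:=(n+i)/K\le d$. Since $Q_n=Q(n/K)+O(\delta+1/K)$, we have

$$\bar g(X)-\delta\ge z_iQ_n-\delta\ge\frac{1-\tau}{e}+\frac{(1-d)\eta}{e^2}-O(\delta+1/K).$$

Since $c(X)\ge K-m+n+i$, the right-hand side of (13) is at most $(1-\tau+2\eta^2)/e$. By (5), $2\eta^2/e<(1-d)\eta/e^2$. Thus (13) also holds in this case when $\delta$ and $1/K$ are small.

If the seed and $G$ are lucky, the left-hand side of (12) is still $O(1)$, and so is the absolute value of the right-hand side of (13). We now take expectations over the seed and $G$. Feasibility in scenario $\infty$ gives $E[c(X)]\le K+1$, so

$$(1+\delta)f_{\rm avg}(\pi)\le1+2\delta\eta-R_K+O(1/K).$$

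Finally, (7) gives $R_{j+1}\ge\theta R_j-\delta P_j/K$ for $j<D$. Hence

$$R_K\ge\theta^K-\frac\delta K\sum_{j=0}^{D-1}\theta^{K-j-1}P_j=\frac1e-\delta I-o(1).\qquad\square$$

**Theorem 2.** *For every $\beta\in[1,\beta^*)$ there is a constant $\rho<1-1/e$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time feasible policy with overrun $\beta$ achieves the ratio $\rho$ for all adaptive monotone submodular set functions. This holds even if every item costs at most $k$ and the comparison is only with policies that never exceed $k$.*

*Proof.* Fix $\delta$ small enough for Lemmas 3 and 6. By (5),

$$\alpha+\delta(I+2\eta)<\alpha(1+\delta a).$$

We can therefore fix $K$ and $\rho<\alpha$ so that the bound of Lemma 6 is strictly smaller than $\rho(1+\delta a)$. All these constants depend only on $\beta$.

The instance has polynomial size, and it is adaptive monotone submodular by Lemma 4. The pair $(\omega,G)$ has a constant number of possible values, and the view can be computed from the observed states in polynomial time. Hence the objective and $\Delta$ can be evaluated in polynomial time. The prior can also be sampled in polynomial time, up to a negligible error.

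Suppose that a policy as in the statement exists. If $\kappa$ sets cover $U$, its value is at least $\rho(1+\delta a)/(1+\delta)$ by Lemma 5. If every cover has more than $2k\kappa$ sets, its value is smaller than this by a positive constant, by Lemma 6. Objective values are bounded by a constant. Repeated simulation of the policy thus distinguishes the two cases with high probability, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 5 Conclusion

We studied the overrun that a feasible polynomial-time policy needs in order to achieve the ratio $1-1/e$. For adaptive monotone submodular set functions, and over an integer lattice against committed policies, the factor two can be replaced by any constant above $\beta^*\approx1.787$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot be replaced by any constant below $\beta^*$.

We have not settled the endpoint $\beta=\beta^*$. For smaller $\beta$, our lower bound gives a constant loss in the ratio, which we have not optimized. It remains to determine the best ratio as a function of $\beta$ in the range $1<\beta<\beta^*$.
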